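\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fa}{\mathfrak a}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A low-information Cram\'er-Rao bound on exponential Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In their 2015 note, Bonnabel and Barrau bounded the covariance of small estimation errors $\log(g\hat g^{-1})$ on a Lie group in terms of the Fisher information and the tensor $[X,[Y,Z]]$. We ask how large the error must be when the information is small. We work on exponential groups, where the logarithm is globally defined. Among regular models whose information matrix has trace at most $j$ everywhere, we prove that the least worst-case mean squared error of an unbiased estimator is $\exp((4\sqrt\Lambda+o(1))/\sqrt j)$ as $j\to0$. Here $\Lambda$ is an infimum of Euclidean Dirichlet eigenvalues, defined from the roots and brackets of the Lie algebra. It is positive exactly when zero is a convex combination of nonzero real parts of roots. Otherwise the growth is at most polynomial. The tensor does not determine the answer: two three-dimensional groups share it, yet the mean squared error is of order $j^{-2}$ on one and $\exp((2\pi+o(1))/\sqrt j)$ on the other.
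\end{abstract}

\section{Introduction}

In $\RR^n$, the Cram\'er-Rao inequality says exactly how much precision a given amount of information allows. If the information matrix has trace at most $j$, an unbiased estimator has mean squared error at least $n^2/j$, and a Gaussian model attains this value for every $j$. Smith \cite{smith} extended the inequality to Riemannian manifolds. For a parameter $g$ in a Lie group, Bonnabel and Barrau \cite{bb} measured the error by $\log(g\hat g^{-1})$. Neglecting third moments, they found that its covariance $P$ and the information $J$ satisfy
\begin{equation}\label{bb}
P\succeq\Bigl(Id+\frac1{12}P.H\Bigr)J^{-1}\Bigl(Id+\frac1{12}P.H\Bigr)^T,\qquad H(X,Y,Z)=[X,[Y,Z]],
\end{equation}
where $P.H$ is the contraction on the first two arguments. They ended by expressing the hope for results of global validity. Versions of \eqref{bb} without truncation are now known, see Labsir et al.\ \cite{labsir} and Khan and Chirikjian \cite{khan}. The paper \cite{labsir} also contains Barankin bounds, which use the likelihood ratios of a specified model.

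Our question is what replaces the law $n^2/j$ when $j$ is small, so that the error reaches far into the group. We have not found it in the literature. Our motivating example is a pair of groups acting on the plane: the translations together with $\mathrm{diag}(e^a,e^{a})$, and the translations together with $\mathrm{diag}(e^a,e^{-a})$. They have the same tensor $H$, and even the same untruncated Cram\'er-Rao inequality. We shall see that the best mean squared error grows like $j^{-2}$ on the first and like $\exp((2\pi+o(1))/\sqrt j)$ on the second.

In this paper we compute the exact exponential rate, in the worst case over $g$, for every group whose exponential map is a diffeomorphism. The lower bound holds for all estimators in all regular models with $\tr J\le j$ everywhere. The rate is attained by unbiased estimators in suitable equivariant models. It is positive precisely under condition (C) of Varopoulos \cite{varo}, who introduced that condition to separate stretched exponential from polynomial decay of heat kernels. The closest analytic results we know are the uncertainty inequalities on groups of Martini \cite{martini} and of Dall'Ara and Trevisan \cite{dt}. These are power laws, for the distance to a point or, in \cite{dt}, for weights whose sublevel sets have at most the volume of balls.

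\section{A low-information Cram\'er-Rao bound}

We first define the optimal error and the constant that governs it.

\subsection{Preliminaries}

Let $G$ be an \emph{exponential} Lie group of dimension $n\ge1$, meaning that $\exp:\fg\to G$ is a diffeomorphism. Any connected group of real upper triangular matrices is an example. We use matrix notation and fix an inner product on $\fg$. We write $\log$ for the group logarithm, $\ln$ for the real one, and $t^\pm=\max(\pm t,0)$. The letters $c,C$ denote positive constants that depend only on $G$, the inner product, and choices made once and for all.

A model $p(X|g)$ is a jointly measurable family of probability densities on a $\sigma$-finite measure space. It is \emph{regular} if $g\mapsto\sqrt{p(\cdot|g)}$ is a $C^1$ map into $L^2$. Following \cite{bb}, for an estimator $\hat g(X)$ we set, in an orthonormal basis,
\begin{align*}
\xi^TJ(g)\xi&=4\Bigl\|\frac d{dt}\Big|_{t=0}\sqrt{p(\cdot|\exp(t\xi)g)}\Bigr\|^2,\\
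P(g)&=\EE_g\bigl(\log(g\hat g^{-1})\log(g\hat g^{-1})^T\bigr).
\end{align*}
The estimator is \emph{unbiased} if $\EE_g\log(g\hat g^{-1})=0$ for all $g$. Our object is
$$
V(j)=\inf\ \sup_{g\in G}\ \tr P(g),
$$
where the infimum runs over all regular models with $\tr J(g)\le j$ for every $g$, and all their unbiased estimators. We write $V_0(j)\le V(j)$ for the same infimum with biased estimators allowed.

We recall some structure theory. By the theorem of Dixmier and Saito \cite{dixmier,saito}, $G$ is solvable and each root of $\fg$ has the form $\lambda=(1+i\alpha)\rho$, with $\alpha\in\RR$ and $\rho$ a real linear form. The roots are the characters by which $\fg$ acts on the successive quotients of a complete flag of ideals of $\fg_{\mathbb C}$. We call their real parts $\rho$ the \emph{weights}. They vanish on the nilpotent ideal $\fn=[\fg,\fg]$, so they are forms on
$$
\fa=\fg/\fn,
$$
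which carries the inner product of $\fn^\perp$. We write $\bar\xi$ for the class of $\xi\in\fg$, and $\bar x=\overline{\log x}$ for $x\in G$. The map $x\mapsto\bar x$ is a homomorphism with kernel $N=\exp\fn$.

Fix a Cartan subalgebra $\fh$. It is nilpotent and $\fh+\fn=\fg$, so we may fix a linear section $\sigma:\fa\to\fh$. Any vector on which no nonzero root vanishes lies in a Cartan subalgebra, and all Cartan subalgebras of the solvable algebra $\fg$ are conjugate under $G$ \cite[Ch.~VII, \S\S2--3]{bourbaki}. Grouping the generalized root spaces of $\fh$ by weight gives
$$
\fg=\bigoplus_\rho\fg_\rho,\qquad \fg_0=\fh,\qquad[\fg_\rho,\fg_{\rho'}]\subset\fg_{\rho+\rho'},\qquad\fn=\bigoplus_\rho\fn_\rho,
$$
where $\fn_\rho=\fn\cap\fg_\rho$ equals $\fg_\rho$ for $\rho\ne0$. A \emph{word} is a sequence of weights $w=(\rho_1,\dots,\rho_k)$, $k\ge1$, such that
$$
\fn_w:=[\fn_{\rho_1},[\fn_{\rho_2},\dots,\fn_{\rho_k}]\dots]\ne0 .
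$$
Words have length less than $n$, so there are finitely many. We put $\rho_w=\rho_1+\dots+\rho_k$.

\subsection{Main result}

For a nonempty bounded set $\Omega\subset\fa$, let $K(\Omega)$ be the least $\kappa\ge0$ such that
\begin{equation}\label{K}
-\rho_1(a_1)-\dots-\rho_k(a_k)-\rho_w(a_0)^-\le\kappa
\end{equation}
for every word $w=(\rho_1,\dots,\rho_k)$ and all $a_0,\dots,a_k\in\Omega$. Let $\lambda_1(\Omega)$ be the first Dirichlet eigenvalue of the Euclidean Laplacian, and define
$$
\Lambda=\inf\{\lambda_1(\Omega):\ \Omega\subset\fa\text{ nonempty, bounded and open},\ K(\Omega)\le1\}.
$$
We say that $G$ satisfies \emph{condition} (C) if $0$ lies in the convex hull of the nonzero weights.

\begin{theorem}\label{main}
For every exponential Lie group and every inner product on its Lie algebra,
$$
\boxed{\ \lim_{j\to0}\sqrt j\,\ln V(j)=\lim_{j\to0}\sqrt j\,\ln V_0(j)=4\sqrt\Lambda\ }.
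$$
The constant $\Lambda$ is finite, and it is positive if and only if $G$ satisfies {\rm(C)}. If $G$ does not satisfy {\rm(C)}, then $V(j)\le j^{-C}$ for small $j$.
\end{theorem}

Informally, \eqref{K} arises as follows. If the projection of the error ranges over $\Omega$, hiding a translation along $\fn_\rho$ takes noise of size $\sup_\Omega e^{-\rho}$. These sizes multiply along brackets, and the logarithm then damps the product by $e^{-\rho_w(a_0)^-}$.

\subsection{Proof of the result}

The function $K$ is monotone, positively homogeneous, and zero on single points. Passing to the $t$-neighborhood of a set raises it by at most $Ct$. Hence small balls have $K\le1$, and $\Lambda<\infty$. Rescaling small neighborhoods of the support also gives
\begin{equation}\label{FK}
\sqrt\Lambda\,\norm\varphi\le K(\operatorname{supp}\varphi)\,\norm{\nabla\varphi}
\end{equation}
for every nonzero compactly supported Lipschitz function $\varphi$ on $\fa$.

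Norms of functions are $L^2$ norms, and $G$ carries a left Haar measure $dx$. For a function $F$ on $G$ we put $T_sF(x)=F(sx)$ and $\xi F(x)=\frac d{dt}|_{t=0}F(\exp(t\xi)x)$. Each $T_s$ is an isometry of $L^2$. We write $\norm{\nabla F}^2=\sum_i\norm{e_iF}^2$ for an orthonormal basis $(e_i)$ of $\fg$.

Let $f(z)=z/(1-e^{-z})$. The standard formula for the derivative of the logarithm is
\begin{equation}\label{dlog}
(\xi\log)(x)=f(-\ad_{\log x})\,\xi .
\end{equation}
For $L\ge2$, $A\in\fh$ with $|A|\le CL$, and $t\in[0,1]$, we have
\begin{equation}\label{calc}
\begin{gathered}
\norm{e^{\pm\ad_A}|_{\fg_\rho}}\le L^Ce^{\pm\rho(A)},\qquad
\norm{f(\ad_A)|_{\fg_\rho}}\le L^Ce^{-\rho(A)^-},\\
\norm{f_t(\ad_A)}+\norm{\partial_Af_t(\ad_A)}\le L^C,\qquad\text{where } f_t(z)=e^{-tz}f(z).
\end{gathered}
\end{equation}
Indeed, on a generalized root space $\ad_A$ is $\lambda(A)$ plus a nilpotent map linear in $A$, so a function of $\ad_A$ is a finite Taylor sum at $\lambda(A)$. The lines $(1+i\alpha)\RR$ stay away from the poles of $f$. On them, $f$ and its derivatives are $O((1+|z|)e^{-(\operatorname{Re}z)^-})$, while $f_t$ and its derivatives are $O(1+|z|)$ uniformly in $t$.

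\subsubsection{Step 1. The logarithm along cosets of $N$.}

\begin{lemma}\label{magnus}
For $A\in\fg$ and $U\in\fn$, put $U_t=f_t(\ad_A)U$. Then
\begin{equation}\label{split}
\exp\bigl(A+f(\ad_A)U\bigr)=\exp(A)\exp\bigl(U+\Theta_A(U)\bigr),
\end{equation}
where $\Theta_A(U)$ is a fixed finite linear combination of integrals of $[U_{t_1},[\dots,U_{t_k}]]$, $k\ge2$, over simplices in $[0,1]^k$. The map $U\mapsto U+\Theta_A(U)$ is a volume-preserving bijection of $\fn$. For $h,x\in G$ and $E_1,\dots,E_l\in\fn$, the map
$$
(t_1,\dots,t_l)\mapsto\log\bigl(h\exp(t_1E_1)\cdots\exp(t_lE_l)\,x\bigr)
$$
is a polynomial of degree at most $C$.
\end{lemma}

\begin{proof}
The curve $u(t)=\exp(-tA)\exp(tA+tf(\ad_A)U)$ solves $\dot uu^{-1}=U_t$. Magnus's expansion \cite{magnus} writes $\log u(1)$ as $\int_0^1U_t\,dt$ plus integrated brackets of the stated form, and it terminates because $\fn$ is nilpotent. Since $\int_0^1f_t\,dt=1$, we get \eqref{split}.

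Let $\fn^1=\fn$ and $\fn^{k+1}=[\fn,\fn^k]$. If $U-U'\in\fn^k$, then $\Theta_A(U)-\Theta_A(U')\in\fn^{k+1}$. So $Id+\Theta_A$ has unipotent differential, and $U+\Theta_A(U)=W$ has a unique solution, reached after $n$ iterations of $U\mapsto W-\Theta_A(U)$. This solution is a polynomial in $W$ of degree at most $C$. By \eqref{split} with $A=\log(hx)$, so is $\log(hx\exp W)$. To conclude, take $\exp W=\prod_i\exp(t_i\Ad_{x^{-1}}E_i)$ and apply the Baker-Campbell-Hausdorff (BCH) formula in $\fn$. \qed
\end{proof}

\subsubsection{Step 2. Lifting a density from $\fa$ to $G$.}
We spread the density along $N$ over a box adapted to the weights. Such boxes are familiar from F{\o}lner sets in solvable groups, see \cite{cgp}. Here we must also control the mean and the size of the logarithm.

\begin{lemma}\label{lift}
Let $\varphi\ge0$ be smooth on $\fa$, with $\norm\varphi=1$ and support $\Omega\subset\{|a|\le L\}$, $L\ge2$. For $0<\eta\le1$ there is a nonnegative $\psi\in C_c^\infty(G)$ with $\norm\psi=1$ such that
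$$
\int(\log x)\,\psi^2dx=\sigma\int a\,\varphi^2da,\qquad\norm{\nabla\psi}\le\norm{\nabla\varphi}+\eta,
$$
and $|\log x|\le(L/\eta)^Ce^{K(\Omega)}$ on the support of $\psi$.
\end{lemma}

\begin{proof}
Let $S\ge1$, to be chosen below. For a word $w=(\rho_1,\dots,\rho_k)$ and $m\in\RR$ set
$$
m_w=\sum_{l=1}^k\sup_\Omega(-\rho_l)+(2k-1)\ln S,\qquad\fn(m)=\sum_{w:\,m_w\ge m}\fn_w .
$$
By the Jacobi identity, $[\fn_w,\fn_{w'}]$ lies in the sum of the spaces $\fn_{w''}$ with $w''$ a rearrangement of the concatenation of $w$ and $w'$. Hence $[\fn(m),\fn(m')]\subset\fn(m+m'+\ln S)$.

Fix once and for all a basis of each $\fn_w$. List all these vectors by decreasing $m_w$, and discard each one that is a combination of earlier ones. This gives a basis $E_1,\dots,E_d$ of $\fn$, with $E_i\in\fn_{w_i}$, such that $\fn(m)$ is spanned by the $E_i$ with $m_{w_i}\ge m$. Only finitely many bases can arise, so constants do not depend on which one occurs. Put
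$$
Dv=\sum_ie^{m_{w_i}}v_iE_i\quad(v\in\RR^d),\qquad|U|_D=|D^{-1}U|\quad(U\in\fn).
$$
For $Z\in\fn(m)$ we have $|Z|_D\le Ce^{-m}|Z|$. This implies
\begin{align}
|[U,U']|_D&\le CS^{-1}|U|_D|U'|_D,\label{Da}\\
|Z|_D&\le CS^{-1}e^{\rho(a)}|Z|&&\text{for }Z\in\fn_\rho,\ a\in\Omega,\label{Db}\\
|BU|_D&\le C\norm B\,|U|_D&&\text{for linear $B$ preserving every }\fn_w.\label{Dc}
\end{align}

Write $A=\sigma a$ and define global coordinates $(a,v)\in\fa\times\RR^d$ on $G$ by
\begin{equation}\label{coord}
\log x=A+f(\ad_A)Dv .
\end{equation}
By Lemma \ref{magnus}, $x=\exp(A)u$ with $u\in N$ and
\begin{equation}\label{uv}
D^{-1}\log u=v+\vartheta(a,v),\qquad\vartheta(a,v)=D^{-1}\Theta_A(Dv).
\end{equation}
Left Haar measure is $da\,du$, so by Lemma \ref{magnus} it is proportional to $da\,dv$. We take $\psi$ proportional to $\varphi(a)\omega(v)$, where $\omega\ge0$ is a fixed smooth even function of norm one supported in the unit ball. The formula for the mean follows from \eqref{coord}, since $\omega$ is even. By \eqref{calc} and \eqref{K}, on the support of $\psi$,
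\begin{equation}\label{size}
|\log x|\le CL+L^C\sum_ie^{m_{w_i}-\rho_{w_i}(a)^-}\le(LS)^Ce^{K(\Omega)}.
\end{equation}

It remains to bound the derivatives. Each $\fn_w$ is stable under $\ad\fh$, hence under $f_t(\ad_A)$ and its derivatives in $a$. So \eqref{calc}, \eqref{Da} and \eqref{Dc} give
\begin{equation}\label{small}
|\vartheta|+\norm{\partial_a\vartheta}+\norm{\partial_v\vartheta}\le L^C/S\qquad(a\in\Omega,\ |v|\le1).
\end{equation}
We take $S$ so large that the right side is at most $1/2$. Move a point $x$ of the support along $\exp(t\xi)x$, with $|\xi|=1$. At $t=0$ we have $\dot a=\bar\xi$, and differentiating $u=\exp(-A)x$ gives
$$
Z:=\dot uu^{-1}=e^{-\ad_A}\xi-\int_0^1e^{-s\ad_A}\sigma\bar\xi\,ds\ \in\fn .
$$
The integral lies in $\fh=\fg_0$. By \eqref{calc}, the component of $Z$ in $\fn_\rho$ therefore has norm at most $L^Ce^{-\rho(a)}$, and \eqref{Db} gives $|Z|_D\le L^C/S$.

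The derivative of $\log u$ is $f(-\ad_{\log u})Z$, which is a fixed polynomial in $\ad_{\log u}$ applied to $Z$. Since $|\log u|_D\le2$, \eqref{Da} bounds its $D$-norm by $L^C/S$. Differentiating \eqref{uv} and using \eqref{small}, we get $|\dot v|\le L^C/S$. Now $\xi\psi$ is proportional to $\omega\,\partial_{\bar\xi}\varphi+\varphi\,\nabla\omega\cdot\dot v$. Summing over an orthonormal basis adapted to $\fn^\perp\oplus\fn$ yields $\norm{\nabla\psi}\le\norm{\nabla\varphi}+L^C/S$. Choosing $S=L^{C'}/\eta$ with $C'$ a large constant, and using \eqref{size}, completes the proof. \qed
\end{proof}

\subsubsection{Step 3. The upper bound.}
Fix $\delta>0$ and a nonnegative $\varphi\in C_c^\infty(\fa)$ of norm one, with support $\Omega$. Put $\eps=\sqrt j/2$ and $\ell=(1+\delta)\norm{\nabla\varphi}/\eps$. Let $\varphi_0$ be $\varphi(\cdot/\ell)$, normalized. Then $\norm{\nabla\varphi_0}=\eps/(1+\delta)$, and the mean $a_*$ of $\varphi_0^2$ is $O(1/\eps)$.

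We cancel this mean by a rare and distant component. Let $q_1=\eps^3$ and $q_0=1-q_1$, and let $\varphi_1$ be a fixed even bump function of norm one, translated to the point $-q_0a_*/q_1$. Its support has bounded diameter, so $K(\operatorname{supp}\varphi_1)\le C$. For small $\eps$, Lemma \ref{lift} with $L=\eps^{-5}$ and $\eta=\eps^2$ lifts $\varphi_0,\varphi_1$ to $\psi_0,\psi_1$. Consider
\begin{equation}\label{model}
X=(i,y)\in\{0,1\}\times G,\qquad p(X|g)=q_i\,\psi_i(gy)^2,\qquad\hat g(X)=y^{-1}.
\end{equation}
This model is regular. The model and the estimator are equivariant in the sense of \cite[Remark 1]{bb}, for the action $h(i,y)=(i,hy)$. For every $g$, the error $g\hat g^{-1}=gy$ has density $q_0\psi_0^2+q_1\psi_1^2$, so $\hat g$ is unbiased. For small $\eps$,
$$
\tr J(g)=4\sum_iq_i\norm{\nabla\psi_i}^2\le4\Bigl(\frac\eps{1+\delta}+\eps^2\Bigr)^2+C\eps^3\le j .
$$
Hence, for small $j$,
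\begin{equation}\label{upper}
V(j)\le\eps^{-C}e^{2\ell K(\Omega)}\le j^{-C}\exp\bigl(4(1+\delta)K(\Omega)\norm{\nabla\varphi}/\sqrt j\bigr).
\end{equation}
Taking $K(\Omega)\le1$, $\norm{\nabla\varphi}^2$ close to $\Lambda$ and $\delta$ small gives $\limsup\sqrt j\ln V(j)\le4\sqrt\Lambda$.

\subsubsection{Step 4. From a model to a single density.}
For the lower bound we average over a nearly invariant prior, as in the Hunt-Stein theorem \cite{bondar} and the van Trees inequality \cite{gill}.

\begin{lemma}\label{prior}
Suppose that a regular model and an estimator satisfy $\tr J(g)\le j$ and $\tr P(g)\le R$ for all $g$. Let $\eps>\sqrt j/2$. There are a probability measure $\mu=\psi^2dx$ on $G$, with $\psi\ge0$, and a nonnegative quadratic form $Q$ on $\fg$, such that
\begin{equation}\label{Q}
\int|\log x|^2d\mu\le R,\qquad\tr Q\le\eps^2,\qquad\norm{T_{\exp\xi}\psi-\psi}^2\le Q(\xi)\quad(\xi\in\fg).
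\end{equation}
If the estimator is unbiased, then $\int\log x\,d\mu=0$.
\end{lemma}

\begin{proof}
Lemma \ref{lift}, applied to a widely spread $\varphi$, gives a nonnegative $\chi\in C_c^\infty(G)$ of norm one with $\norm{\nabla\chi}\le\eps-\sqrt j/2$. Put $\Xi(g,X)=\chi(g)\sqrt{p(X|g)}$ and $Q(\xi)=\norm{\xi\Xi}^2$, where derivatives and translations act on $g$. Then $\sqrt{\tr Q}\le\norm{\nabla\chi}+\sqrt j/2\le\eps$. Integrating along $\exp(t\xi)$ gives $\norm{T_{\exp\xi}\Xi-\Xi}^2\le Q(\xi)$.

Let $\mu$ be the law of $x=g\hat g(X)^{-1}$ when $(g,X)$ has density $\Xi^2$. The claims on its moments follow by conditioning on $g$. The substitution $g=x\hat g(X)$ multiplies Haar measure by a factor $\Delta(X)$ independent of $x$, so
$$
\psi(x)^2=\int\Xi(x\hat g(X),X)^2\Delta(X)\,dX .
$$
Apply the triangle inequality in $L^2(\Delta\,dX)$, integrate in $x$, and substitute back. This gives $\norm{T_s\psi-\psi}\le\norm{T_s\Xi-\Xi}$. \qed
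\end{proof}

\subsubsection{Step 5. A constraint on typical points.}
In this step and the next, $\mu$ satisfies \eqref{Q}. In particular $\norm{T_s\psi-\psi}\le\eps|\log s|$.

\begin{lemma}\label{poly}
Let $E\in\fg$, and let $F$ be a smooth map from $G$ to a Euclidean space of dimension at most $n$. Suppose that $t\mapsto F(\exp(tE)x)$ is a polynomial of degree at most $C$ for every $x$. Then
$$
\mu\{x:\ |EF(x)|>|E|\,|F(x)|\}\le C\sqrt\eps .
$$
\end{lemma}

\begin{proof}
We may assume $|E|=1$. Call the set $B$. For a nonzero scalar polynomial $p$ with roots $z_l$ we have $p'/p=\sum_l(t-z_l)^{-1}$, so $|p'(t)|>|p(t)|$ only within distance $\deg p$ of a root. Applying this to each coordinate shows that $\{t:\exp(tE)x\in B\}$ has length at most $C$, for every $x$. On the other hand,
$$
\mu(B)\le\mu\{x:\exp(tE)x\in B\}+2\eps|t|,
$$
because $\int|(T_s\psi)^2-\psi^2|\,dx\le2\norm{T_s\psi-\psi}$. Average over $0\le t\le\eps^{-1/2}$ and use Fubini's theorem. \qed
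\end{proof}

Taking $F(x)=\bar x$ and a unit vector $E\in\fn^\perp$ gives $\mu\{|\bar x|<1\}\le C\sqrt\eps$. Hence $R\ge1/2$ for small $\eps$. The next lemma shows that the constraints \eqref{K} cannot be avoided.

\begin{lemma}\label{key}
Let $h_1,\dots,h_M\in\exp\fh$ satisfy $|\log h_i|\le L$, where $L\ge2$, and let $\tau\ge1$. There is a Borel set $B$ with $\mu(B)\le CM^2\sqrt\eps+R/\tau^2$ such that, for every $x\in G$, the set
$$
\Omega_x=\{\bar h_i+\bar x:\ h_ix\notin B\}
$$
is empty or satisfies $K(\Omega_x)\le\ln\tau+C\ln L$.
\end{lemma}

\begin{proof}
For each word $w=(\rho_1,\dots,\rho_k)$, fix once and for all unit vectors $E_l\in\fn_{\rho_l}$ with $E_w:=[E_1,[\dots,E_k]]\ne0$. Let $\mathcal E$ be the finite set of all these unit vectors. Put $F_i(x)=\log(h_ix)$. Let $\mathcal F$ be the family of functions obtained from the $F_i$ by at most $n$ derivatives along elements of $\mathcal E$. It has at most $CM$ members.

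Take $F\in\mathcal F$, an element $E\in\mathcal E$ of weight $\rho$, and an index $i$. By Lemma \ref{magnus}, we may apply Lemma \ref{poly} to the function $y\mapsto F(h_i^{-1}y)$ and the vector $\Ad_{h_i}E\in\fn$. The corresponding derivative at $y=h_ix$ is $EF(x)$. So, by \eqref{calc},
\begin{equation}\label{peel}
|EF(x)|\le|\Ad_{h_i}E|\,|F(x)|\le L^Ce^{\rho(\bar h_i)}|F(x)|
\end{equation}
unless $h_ix$ lies in a set of $\mu$-measure at most $C\sqrt\eps$. Let $B$ be the union of all these sets and of $\{y:|\log y|>\tau\}$. Its measure is as claimed.

Now fix a word $w$, and indices $i_0,\dots,i_k$ with $h_{i_l}x\notin B$. Put $a_l=\bar h_{i_l}+\bar x$. As a differential operator, $E_w$ is a signed sum of $2^{k-1}$ products of $E_1,\dots,E_k$ in various orders. In each product we remove the derivatives one at a time, using \eqref{peel} with the index $i_l$ for $E_l$. Since $|F_{i_0}(x)|\le\tau$, we obtain
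\begin{equation}\label{above}
|E_wF_{i_0}(x)|\le L^C\tau\exp\sum_{l=1}^k\rho_l(\bar h_{i_l}).
\end{equation}

By \eqref{dlog}, $E_wF_{i_0}(x)=f(-\ad_\zeta)\Ad_{h_{i_0}}E_w$ with $\zeta=\log(h_{i_0}x)$. In a fixed complete flag of ideals of $\fg_{\mathbb C}$, let $\mathfrak i$ be the largest member not containing $E_w$. The class of $E_w$ modulo $\mathfrak i$ spans a line on which $\fg$ acts by a root $\lambda$. Since $E_w\in\fg_{\rho_w}$, we have $\operatorname{Re}\lambda=\rho_w$. Thus
$$
E_wF_{i_0}(x)\equiv f(-\lambda(a_0))\,e^{\lambda(\bar h_{i_0})}E_w\pmod{\mathfrak i}.
$$
From $1/f(-z)=\int_0^1e^{tz}dt$ we get $|f(-z)|\ge e^{-(\operatorname{Re}z)^+}$, and therefore
$$
|E_wF_{i_0}(x)|\ge c\exp\bigl(\rho_w(\bar h_{i_0})-\rho_w(a_0)^+\bigr).
$$
Compare with \eqref{above}, and add $\rho_w(\bar x)=\sum_l\rho_l(\bar x)$ to both exponents:
$$
\rho_w(a_0)-\rho_w(a_0)^+-\sum_{l=1}^k\rho_l(a_l)\le\ln\tau+C\ln L .
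$$
As $t-t^+=-t^-$, this is \eqref{K}. \qed
\end{proof}

\subsubsection{Step 6. The lower bound.}
We now extract from $\psi$ a test function for \eqref{FK} supported near one of the sets $\Omega_x$. Fix a small $\delta>0$ and take $\eps=(1+\delta)\sqrt j/2$. Constants do not depend on $\delta$. The notation $o(1)$ refers to $\eps\to0$ with $\delta$ fixed, uniformly in the model and the estimator.

Choose an orthonormal basis $e_1,\dots,e_r$ of $\fn^\perp$ such that no nonzero weight vanishes on any $e_i$; a generic basis will do. By the facts recalled in Section 2.1, there are fixed $c_i\in G$ with $\Ad_{c_i}e_i\in\fh$. Put
$$
s_i=c_i\exp(\delta e_i/\eps)c_i^{-1}\in\exp\fh,\qquad\text{so that}\quad\bar s_i=\delta\bar e_i/\eps .
$$
The function $s\mapsto\norm{T_s\psi-\psi}$ is subadditive, so its value at $s_i$ is at most $(\delta/\eps)\sqrt{Q(e_i)}+C\eps$. Hence
\begin{equation}\label{steps}
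\Bigl(\sum_{i=1}^r\norm{T_{s_i}\psi-\psi}^2\Bigr)^{1/2}\le\delta+o(1).
\end{equation}

Let $\Gamma$ be the free nilpotent group of class $n$ on $\gamma_1,\dots,\gamma_r$. Let $h:\Gamma\to\exp\fh$ be the homomorphism with $h(\gamma_i)=s_i$. For functions on $\Gamma$ put
$$
\norm{\nabla\Phi}^2=\sum_{i,\gamma}|\Phi(\gamma_i\gamma)-\Phi(\gamma)|^2,
$$
and use the same notation on its abelianization $\ZZ^r$. Since $\Gamma$ is amenable, there is a finitely supported $\Phi$, depending only on $\delta$, with $\norm\Phi=1$ and $\norm{\nabla\Phi}\le\delta^2$.

By the BCH formula in $\fh$, for small $\eps$ we have $|\log h(\gamma)|\le L:=\eps^{-n-1}$ on the support of $\Phi$. Apply Lemma \ref{key} to these elements $h(\gamma)$, with $\tau=\sqrt{R/\eps}\ge1$. Then $\mu(B)=o(1)$. So $\tilde\psi=\psi\mathbf 1_{G\setminus B}$ has norm $1-o(1)$ and still satisfies \eqref{steps}.

For $x\in G$ put $\Phi_x(\gamma)=\Phi(\gamma)\tilde\psi(h(\gamma)x)$. With $y=h(\gamma)x$, we have
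$$
\Phi_x(\gamma_i\gamma)-\Phi_x(\gamma)=\Phi(\gamma_i\gamma)\bigl(\tilde\psi(s_iy)-\tilde\psi(y)\bigr)+\bigl(\Phi(\gamma_i\gamma)-\Phi(\gamma)\bigr)\tilde\psi(y).
$$
Left invariance of $dx$ and the triangle inequality give
$$
\int\norm{\Phi_x}^2dx=1-o(1),\qquad\Bigl(\int\norm{\nabla\Phi_x}^2dx\Bigr)^{1/2}\le\delta+\delta^2+o(1).
$$
For small $\eps$ there is thus an $x$ with $\norm{\nabla\Phi_x}<(\delta+2\delta^2)\norm{\Phi_x}$. For $z\in\ZZ^r$, let $b(z)$ be the $\ell^2$ norm of $\Phi_x/\norm{\Phi_x}$ on the fiber of $\Gamma\to\ZZ^r$ above $z$. Then $\norm b=1$, and $\norm{\nabla b}\le\delta+2\delta^2$ by the triangle inequality on the fibers. The similarity
$$
\iota:\RR^r\to\fa,\qquad\iota(z)=\bar x+\frac\delta\eps\sum_iz_i\bar e_i,
$$
maps the support of $b$ into $\Omega_x$.

Let $\tilde b(y)=\sum_zb(z)\prod_i(1-|y_i-z_i|)^+$ be the multilinear interpolation of $b$. On each unit cube, $\partial_i\tilde b$ is a convex combination of the differences of $b$ along the edges of direction $i$. The weight of each edge has integral one over $\RR^r$, so Jensen's inequality gives $\norm{\nabla\tilde b}\le\norm{\nabla b}$. On $z+[0,1]^r$, the quantity $|\tilde b-b(z)|$ is at most the sum of the absolute differences along the edges. Hence $\norm{\tilde b}\ge1-C\norm{\nabla b}\ge1-C\delta$.

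The function $\varphi=\tilde b\circ\iota^{-1}$ therefore satisfies $\norm{\nabla\varphi}\le(1+C\delta)\eps\norm\varphi$, and its support lies within $C\delta/\eps$ of $\Omega_x$. By \eqref{FK} and Lemma \ref{key},
$$
\sqrt\Lambda\le(1+C\delta)\,\eps\Bigl(\ln\tau+C\ln L+\frac{C\delta}\eps\Bigr)=(1+C\delta)\Bigl(\frac\eps2\ln R+C\delta+o(1)\Bigr).
$$
Take the infimum over models and estimators, let $j\to0$, and then let $\delta\to0$. We obtain $\liminf\sqrt j\ln V_0(j)\ge4\sqrt\Lambda$. Together with Step 3, this proves the boxed formula.

\subsubsection{Step 7. The sign of $\Lambda$.}
If (C) fails, separation of convex sets gives a nonempty open cone in $\fa$ on which every nonzero weight is positive. Bounded subsets of this cone have $K=0$. So $\Lambda=0$, and \eqref{upper} gives $V(j)\le j^{-C}$.

If (C) holds, write $\sum_it_i\rho_i=0$ with nonzero weights $\rho_i$, $t_i>0$ and $\sum_it_i=1$. Put
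$$
\nu(a)=\sum_it_i\rho_i(a)^-=\frac12\sum_it_i|\rho_i(a)| .
$$
Suppose $K(\Omega)\le1$. The one-letter words in \eqref{K} show that each $\rho_i^-$, and hence $\nu$, varies by at most $1$ on $\Omega$. On each open chamber cut out by the hyperplanes $\rho_i=0$, the function $\nu$ is a nonzero linear form. Fix a unit vector annihilated by none of these forms and by none of the $\rho_i$. Along any line in that direction, $\nu$ is convex and piecewise affine, with slopes at least $c$ in absolute value. The line therefore meets $\Omega$ in a set of length at most $2/c$. The one-dimensional Poincar\'e inequality gives $\lambda_1(\Omega)\ge(\pi c/2)^2$, so $\Lambda>0$. This completes the proof of Theorem \ref{main}. \qed

\begin{remark}
If $G$ is unimodular, then $\sum_\rho(\dim\fg_\rho)\rho=\tr\ad=0$, so (C) holds as soon as one weight is nonzero. Thus, on a unimodular exponential group, $V(j)$ is polynomially bounded as $j\to0$ if and only if $G$ is nilpotent.
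\end{remark}

\section{Links with the local bounds}

For an unbiased estimator with error $\zeta=\log(g\hat g^{-1})$, under the usual regularity conditions, the untruncated form of \eqref{bb} is (see \cite{labsir} and \cite[Theorem 1]{khan})
\begin{equation}\label{exact}
P\succeq\Psi J^{-1}\Psi^T,\qquad\Psi=\EE_g\,f(-\ad_\zeta).
\end{equation}
The function $f(-z)+z/2$ is even, and $\EE_g\ad_\zeta=0$. So the group enters \eqref{exact} only through $\ad_\zeta^2=H(\zeta,\zeta,\cdot)$.

Consider the two groups of the introduction,
$$
G_\pm=\left\{\begin{pmatrix}e^a&0&b_1\\0&e^{\pm a}&b_2\\0&0&1\end{pmatrix}:\ a\in\RR,\ b\in\RR^2\right\}.
$$
The group $G_-$ is known as Sol. We take the basis with $[e_0,e_1]=e_1$, $[e_0,e_2]=\pm e_2$, $[e_1,e_2]=0$ to be orthonormal.

\begin{proposition}\label{pair}
In these bases $G_+$ and $G_-$ have the same tensor $H$. As $j\to0$,
$$
\frac1{4j^2}\le V(j)\le\frac C{j^2}\quad\text{on }G_+,\qquad V(j)=\exp\frac{2\pi+o(1)}{\sqrt j}\quad\text{on }G_- .
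$$
\end{proposition}

\begin{proof}
Write $X=(x_0,x')\in\RR\times\RR^2$, and likewise $Y,Z$. Since $\mathrm{diag}(1,\pm1)^2=Id$, in both algebras $[X,[Y,Z]]=(0,\,x_0(y_0z'-z_0y'))$.

On $G_-$ we have $\fa=\RR$, and the words are the two single weights $\pm a$. So $K(\Omega)\le1$ means that $a^+$ and $a^-$ each vary by at most $1$ on $\Omega$. This forces $\operatorname{diam}\Omega\le2$, and it holds for $(-1,1)$. Hence $\Lambda=\pi^2/4$, and Theorem \ref{main} applies.

On $G_+$ put $u=e^{-a}b$. Then $\log x=(a,f(a)u)=(a,f(-a)b)$ and $dx=da\,du$. In the coordinates $(a,u)$, the vector $e_0$ acts as $\partial_a$, and $e_i$ acts as $e^{-a}\partial_{u_i}$ for $i=1,2$. If $\psi$ is $\varphi(a)\omega(u/M)$, normalized, with $\norm\varphi=1$, then
$$
\norm{\nabla\psi}^2\le\norm{\varphi'}^2+CM^{-2}\int e^{-2a}\varphi^2da .
$$
Let $\ell$ be large. Define $\psi_0$ by $M=1$ and a dilated bump $\varphi$ on $[\ell,2\ell]$. It has $\norm{\nabla\psi_0}\le C/\ell$, and $|\log x|\le C\ell$ on its support. For $T\ge1$, define $\psi_1$ by $M=e^T$ and a fixed even bump translated to $-T$. It has $\norm{\nabla\psi_1}\le C$, and $|\log x|\le CT$ on its support. In \eqref{model} take $q_1=\ell^{-2}$, and choose $T\le2\ell^3$ so that the mean of $a$ vanishes. The estimator is unbiased, with $\tr J\le C\ell^{-2}$ and $\tr P\le C\ell^4$. This gives the upper bound.

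For the lower bound take $\mu$ from Lemma \ref{prior}, and write $\EE$ for its expectation. By \eqref{Q}, $\psi$ has weak derivatives with $\norm{\nabla\psi}\le\eps$. For smooth $F_i$ with $F_i$ and $e_iF_i$ bounded, integration by parts gives
$$
\EE\sum_ie_iF_i\le2\eps\Bigl(\EE\sum_iF_i^2\Bigr)^{1/2}.
$$
First take $F_1=F_2=0$ and let $F_0(a)$ increase from $-1$ to $1$. This shows that the density of $a$ is at most $\eps$, so $\EE|a|\ge1/(4\eps)$. By unbiasedness, $\EE a^-\ge1/(8\eps)$.

Next let $W=(1+|b|^2)^{-1}$ and $(F_0,F_1,F_2)=(-W,b_1W,b_2W)$. On functions of $b$, $e_0$ acts as $b\cdot\nabla_b$ and $e_i$ as $\partial_{b_i}$. So $\sum e_iF_i=2W$ and $\sum F_i^2=W$, whence $\EE W\le\eps^2$. Finally $f(-a)\ge a^-$ gives $|\log x|^2\ge(a^-)^2/W$. By the Cauchy-Schwarz inequality,
$$
\frac1{64\eps^2}\le(\EE a^-)^2\le\EE|\log x|^2\;\EE W\le R\eps^2 .
$$
Letting $\eps^2\to j/4$ gives $R\ge1/(4j^2)$. \qed
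\end{proof}

\subsection{Differences}

Inequality \eqref{exact} uses the information at one parameter value, while Theorem \ref{main} uses a bound on it over the whole group. Every pair of an error law and an information matrix that satisfies \eqref{exact} on $G_+$ also satisfies it on $G_-$. By Proposition \ref{pair}, no inequality between these two objects in which the group enters only through $H$ can give more than $O(j^{-2})$ on $G_-$.

The rate also carries more information than the nonzero weights, which suffice to decide (C). Add to the Lie algebra of $G_-$ a central vector $e_3=[e_1,e_2]$, keeping the basis orthonormal. The nonzero weights are unchanged, but the new words $(a,-a)$ and $(-a,a)$ give $K(\Omega)=\operatorname{diam}\Omega$. So $\Lambda=\pi^2$, and the rate doubles from $2\pi$ to $4\pi$.

In higher rank the shape of $\Omega$ matters. Let $\fa=\{a\in\RR^3:\sum a_i=0\}$, with its Euclidean norm, act on $\RR^3$ by $\mathrm{diag}(e^{a_i})$, and take the two factors orthogonal. Suppose $K(\Omega)\le1$. If some $a_i$ is less than $-1$ at a point of $\Omega$, then $a_i$ varies by at most $1$ on $\Omega$. So $\Omega$ lies in a strip of width $\sqrt{3/2}$, and $\lambda_1(\Omega)\ge2\pi^2/3$. Otherwise $\Omega$ lies in the triangle $\{a_1,a_2,a_3\ge-1\}$, which has $K=1$ and is equilateral with side $s=3\sqrt2$. Lam\'e's classical value $\lambda_1=16\pi^2/(3s^2)$ then gives $\Lambda=8\pi^2/27$.

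\section{Conclusion}

On every exponential Lie group, we have found the exponential rate at which the best worst-case mean squared logarithmic error grows as the Fisher information tends to zero uniformly. The rate comes from an eigenvalue problem on $\fg/[\fg,\fg]$, and it is positive exactly under Varopoulos's condition (C). It is the same for biased and unbiased estimators, and it is not determined by the tensor $H$. The bound is sharp over the class of regular models with the given information; a particular model may force a larger error.

Two questions remain. When (C) fails, we have not determined the polynomial order of $V$ in general. There unbiasedness matters: on $G_+$, the density $\psi_0^2$ alone gives $V_0(j)\le C/j$, while $V(j)$ is of order $j^{-2}$. Also, groups containing rotations, such as $SE(3)$ or the full affine group, are not exponential and are not covered. Treating them would require control of the singular set of the logarithm.

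\begin{thebibliography}{99}

\bibitem{bondar}
J.V. Bondar and P. Milnes.
\newblock Amenability: a survey for statistical applications of Hunt-Stein and related conditions on groups.
\newblock {\em Z. Wahrsch. Verw. Gebiete}, 57:103--128, 1981.

\bibitem{bb}
S. Bonnabel and A. Barrau.
\newblock An intrinsic Cram\'er-Rao bound on Lie groups.
\newblock In {\em Geometric Science of Information}. Springer, 2015. arXiv:1506.05662.

\bibitem{bourbaki}
N. Bourbaki.
\newblock {\em Lie Groups and Lie Algebras, Chapters 7--9}.
\newblock Springer, 2005.

\bibitem{cgp}
T. Coulhon, A. Grigor'yan, and C. Pittet.
\newblock A geometric approach to on-diagonal heat kernel lower bounds on groups.
\newblock {\em Ann. Inst. Fourier}, 51(6):1763--1827, 2001.

\bibitem{dt}
G.M. Dall'Ara and D. Trevisan.
\newblock Uncertainty inequalities on groups and homogeneous spaces via isoperimetric inequalities.
\newblock arXiv:1308.1069, 2013.

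\bibitem{dixmier}
J. Dixmier.
\newblock L'application exponentielle dans les groupes de Lie r\'esolubles.
\newblock {\em Bull. Soc. Math. France}, 85:113--121, 1957.

\bibitem{gill}
R.D. Gill and B.Y. Levit.
\newblock Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound.
\newblock {\em Bernoulli}, 1:59--79, 1995.

\bibitem{khan}
S. Khan and G.S. Chirikjian.
\newblock Parameter estimation on homogeneous spaces.
\newblock arXiv:2411.00258, 2024.

\bibitem{labsir}
S. Labsir, A. Renaux, J. Vil\`a-Valls, and \'E. Chaumette.
\newblock Barankin, McAulay-Seidman and Cram\'er-Rao bounds on matrix Lie groups.
\newblock {\em Automatica}, 156:111199, 2023.

\bibitem{magnus}
W. Magnus.
\newblock On the exponential solution of differential equations for a linear operator.
\newblock {\em Comm. Pure Appl. Math.}, 7:649--673, 1954.

\bibitem{martini}
A. Martini.
\newblock Generalized uncertainty inequalities.
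\newblock {\em Math. Z.}, 265:831--848, 2010.

\bibitem{saito}
M. Saito.
\newblock Sur certains groupes de Lie r\'esolubles I, II.
\newblock {\em Sci. Papers Coll. Gen. Ed. Univ. Tokyo}, 7:1--11, 157--168, 1957.

\bibitem{smith}
S.T. Smith.
\newblock Covariance, subspace, and intrinsic Cram\'er-Rao bounds.
\newblock {\em IEEE Trans. Signal Process.}, 53(5):1610--1629, 2005.

\bibitem{varo}
N.Th. Varopoulos.
\newblock Analysis on Lie groups.
\newblock {\em Rev. Mat. Iberoamericana}, 12(3):791--917, 1996.

\end{thebibliography}
\end{document}
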